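# Programming in Logic Beyond Reactive Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the language LPS and its kernel KELPS, an agent computes by performing actions so that timestamped rules become true in an infinite model. Kowalski and Sadri showed that the models generated by the operational semantics of KELPS are exactly the reactive ones. The semantics can therefore fail on tasks that have solutions. They left open how to extend their result to LPS and how to reach non-reactive models.

We answer both questions, for agents that perform finitely many actions at a time and programs whose composite events are not negated. Call a model *economical* if dropping any of its actions violates a precondition or leaves a goal outstanding at a time when it was not outstanding before. We define an abstract, nondeterministic operational semantics and characterize its models exactly. One restriction of it generates all and only the reactive models of LPS. Another generates all and only the economical models. Every model can be reduced to an economical one, so there is a successful run whenever the task has a solution.

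A variant that uses countable ordinals generates all and only the models with minimal sets of actions. For one single-rule program over an infinite domain, no machine with countably many memory states and generalized Büchi acceptance can do this. For a family of programs with $n$ fluents, such a machine needs $2^n-1$ bits to generate exactly the economical models, and our semantics needs $O(2^n)$ bits besides its clock.

## 1 Introduction

Rules of the form *if antecedent then consequent* drive production systems, active databases and many agent languages. LPS (Kowalski and Sadri 2015) reads such rules as sentences of first-order logic, and treats a computation as the construction of a model for them. Its kernel KELPS leaves out the logic programs with which LPS defines intensional fluents and composite events.

The main theorem of Kowalski and Sadri (2016) states that the operational semantics (OS) of KELPS generates exactly the *reactive* interpretations. In these, every action comes from the consequent of a rule whose earlier conditions are already true. Their paper closes with two theoretical problems: to extend the theorem to LPS, and to extend the OS to non-reactive interpretations. Broda et al. (2021) later obtained non-reactive behaviour from an encoding in answer set programming, but their correspondence theorem again concerns reactive models, over a finite horizon.

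Figure 1 shows what is missing. The first rule has to be satisfied by preventing its antecedent, and the second by arranging for its consequent to hold. No consequent mentions an action, so there is no reactive model.

| | |
|---|---|
| Rules: | *storm(T)* ∧ *at-sea(T)* → *false* |
| | *storm(T)* → *insured(T)* |
| Causal theory: | *dock* terminates *at-sea*; *insure* initiates *insured* |
| Initial state: | *at-sea* |
| External event: | *storm(3)* |
| Actions of an economical model: | *insure(1), dock(2)* |
| Actions of a wasteful model: | *insure(1), insure(2), dock(2), sing(4)* |

Fig. 1: A Task with No Reactive Model.

Allowing arbitrary actions would reach every model, including the wasteful ones. The usual remedy in abduction is to minimize the set of actions. Figure 2 shows that, over infinite time, this can eliminate every solution.

| | |
|---|---|
| Rule: | *write(T)* → ∃*U* [*save(U)* ∧ *T* < *U*] |
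| External events: | *write(1), write(2), write(3), …* |
| Models: | those with infinitely many *save* actions |
| Minimal models: | none |
| Economical models: | those without *save(1)* |

Fig. 2: A Task with No Minimal Model (*save* is the only action).

We instead minimize actions subject to the requirement that no goal is created or prolonged. This gives the economical models. To generate them, we let the agent perform *anticipatory* actions. For each such action, the OS simulates what would have happened without it, until every simulation has fallen behind the real computation.

Assuming finitely many actions at a time and no negated composite events, we prove the following.

- Every model can be reduced to an economical model (Theorem 1).
- The successful runs of the OS generate exactly the models in which each action is either reactive or needed (Theorems 2 and 3). Without anticipatory actions, this is the theorem of Kowalski and Sadri, extended to LPS. With them, every solvable task has a successful run.
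- A variant with ordinal counters generates exactly the minimal models. Natural numbers suffice when all goals have deadlines (Theorem 4).
- For the general class of machines defined in Section 5.2, neither the ordinals nor an exponential increase in memory can always be avoided (Theorems 5 and 6).

As in the original theorem, completeness means that suitable choices exist. We do not provide a strategy for making them without knowledge of future events.

Sections 2 to 4 present the language and its two semantics, and Section 5 relates the semantics to each other. Sections 6 and 7 discuss related and future work. Full proofs are in the Appendix.

## 2 LPS

### 2.1 *Vocabulary*

The language is countable and many-sorted, and every sort has a ground term. The ground terms of the time sort are $0,1,2,\dots$, built with a successor function.

*Fluents* and *events* have a timestamp as their last argument. Fluents are extensional or intensional, and events are external events or actions. *Time-independent predicates* and *temporal constraints* are defined by a set $\mathbf{Aux}$ of ground atoms. *Composite event* atoms have a designated time argument, their *start*.

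A *state* is a set of ground extensional fluents without timestamps. A time $i$, a state $S$ and a set $ev$ of unstamped events determine a *snapshot* $W(i,S,ev)$. In KELPS, it consists of $\mathbf{Aux}$ and the atoms of $S\cup ev$ stamped with $i$. In LPS, it also contains the intensional fluents that a logic program derives from these atoms. We use only the fact that the snapshot is a function of $i$, $S$ and $ev$.

***Definition.*** A *condition* is a first-order formula over fluent, event and time-independent atoms that has exactly one timestamp, which is not quantified in the formula. A *complex* is a finite conjunction of conditions, temporal constraints and composite atoms. The *time* of a condition is its timestamp, and the time of a composite atom is its start. Constraints have no time.

Thus composite atoms are never negated. We ignore the order of conjuncts, and call a formula *ground* if it has no free variables. An action atom is *bare* in a complex if it is one of the conditions, or a top-level conjunct of one of them.

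### 2.2 *LPS Framework*

***Definition.*** A *framework* $\langle\mathbf R,\mathbf L,\mathbf{Aux},\mathbf C\rangle$ has the following components besides $\mathbf{Aux}$.

- $\mathbf R$ is a non-empty set of rules
$$\forall X\,[\mathit{antecedent}\to\exists Y\,[\mathit{consequent}_1\vee\dots\vee\mathit{consequent}_m]].$$
The antecedent and the disjuncts are complexes, and $X$ lists the free variables of the antecedent. If $m=0$, the consequent is *false*.
- $\mathbf L$ is a possibly recursive set of clauses $h\leftarrow\mathit{body}$, where $h$ is a composite atom and *body* is a complex.
- $\mathbf C=C_{pre}\cup C_{post}$ is a causal theory. The preconditions $C_{pre}$ have the form $\mathit{current}(T-1)\wedge\mathit{events}(T)\to\mathit{false}$, and are evaluated in two consecutive snapshots. The postconditions $C_{post}$ determine the successor state
$$\mathit{succ}(S,ev)=(S-\{p\mid \mathit{terminates}(ev,p)\in C_{post}\})\cup\{p\mid \mathit{initiates}(ev,p)\in C_{post}\}.$$

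KELPS has neither composite events nor intensional fluents.

An *instance* of a rule $r$ results from substituting ground terms $x$ for $X$. We name it by the label $r(x)$, and let $\rho$ range over instances.

***Definition.*** An *unfolding* of a complex is obtained from a ground instance of the complex by zero or more replacements of a composite atom $h$ by *body*, where $h\leftarrow\mathit{body}$ is a ground instance of a clause in $\mathbf L$. An unfolding is *admissible* if all its constraints are in $\mathbf{Aux}$, and *complete* if it has no composite atoms. A *plan* for $\rho$ is an admissible unfolding of one of the disjuncts of $\rho$.

As in KELPS, consequents must not precede antecedents. Precisely, we require that no timestamp in a complete plan for $\rho$ is earlier than a timestamp in a complete admissible unfolding of the antecedent of $\rho$. We do not require range restriction.

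A framework *has deadlines* if, for each $\rho$, some number $d(\rho)$ bounds the timestamps in all complete plans for $\rho$. Deadlines are assumed only where stated.

## 3 The Model-theoretic Semantics

Fix a framework, an initial state $S_0$ and sets $ext_1,ext_2,\dots$ of external events.

### 3.1 *Interpretations and open instances*

***Definition.*** An *interpretation* $I$ is given by finite sets $acts_1(I),acts_2(I),\dots$ of ground actions such that $C_{pre}$ holds at every transition, where
$$ev_0=\emptyset,\qquad ev_i=ext_i\cup acts_i(I),\qquad S_i=\mathit{succ}(S_{i-1},ev_i)\qquad(i\ge1).$$
The *actions of* $I$ are the timestamped atoms $a(t)$ with $a\in acts_t(I)$.

A ground condition with timestamp $i$ is true in $I$ if it is true in $W(i,S_i,ev_i)$. A complex is *true by time* $i$ if it has a complete admissible unfolding whose conditions are all true and have timestamps at most $i$. A ground complex is *true* if it is true by some time. This is the least-model semantics of $\mathbf L$. A *model* is an interpretation in which all rules are true.

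***Definition.*** An instance $\rho$ is *triggered at* $k$ if $k$ is the least time by which its antecedent is true. It is *open at* $i$ if it is triggered at some $k\le i$ and none of its disjuncts is true by time $i$. The set of instances open at $i$ is $\mathit{open}_i(I)$.

The open instances are the agent's outstanding goals. The times at which $\rho$ is open form an interval, and $\rho$ is false exactly when this interval is infinite. Hence *an interpretation is a model if and only if no instance stays open forever*.

### 3.2 *Reactive interpretations*

***Definition.*** An action $a(t)$ is *supported* in $I$ if there are an instance $\rho$, triggered at some $k<t$, and a plan $P$ for $\rho$ such that:

- $a(t)$ is bare in $P$, and
- every conjunct of $P$ with time less than $t$ is a condition that is true in $I$ and has timestamp at least $k$.

An interpretation is *reactive* if all its actions are supported.

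The plan need not be complete, and its later conditions need not become true. In KELPS, the lower bound $k$ holds automatically.

For KELPS, this is the notion that Kowalski and Sadri (2016) describe informally. Their formal definition needs a small correction, because it does not say that the unevaluated rest of the plan is no earlier than the action. Consider
$$p(T)\to[q(T+1)\wedge a(T+2)]\vee b(T+1),$$
where $p$ and $q$ are external. Read literally, their definition makes the model $\{p(1),b(2),a(3)\}$ reactive, by placing $q(2)$ in the rest of the plan. But step 3 of their OS cannot select $a(3)$ while $q(2)$ is unsolved. We refer to their theorem with this correction throughout.

### 3.3 *Economical and minimal models*

***Definition.*** For interpretations $I$ and $J$, write $J\le I$ if $acts_i(J)\subseteq acts_i(I)$ for all $i$. Write $J\preceq I$ if also $\mathit{open}_i(J)\subseteq\mathit{open}_i(I)$ for all $i$. A model $I$ is *minimal* if there is no other model $J\le I$. It is *economical* if there is no other interpretation $J\preceq I$.

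If $I$ is a model and $J\preceq I$, then $J$ is a model. So every minimal model is economical.

***Definition.*** An *omission* of an action $a(t)$ from $I$ is an interpretation $J\le I$ that has the same actions as $I$ before time $t$ and does not contain $a(t)$. The action is *needed* in $I$ if no omission $J$ of it satisfies $J\preceq I$. A model is *justified* if each of its actions is supported or needed.

An omission may also drop simultaneous and later actions, even infinitely many. So actions cannot become needed merely by creating work for one another.

***Theorem 1.*** **Every model can be reduced to an economical model.**

1. A model is economical if and only if all its actions are needed.
2. For every model $I$, there is an economical model $J\preceq I$.
3. If the framework has deadlines, then for every model $I$ there is a minimal model $J\le I$.

## 4 The Operational Semantics

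The reactive part of the OS follows that of KELPS. It updates the state destructively and stores partially evaluated antecedents and goals. Our version also unfolds composite events, labels each goal with its rule instance, and evaluates goals exhaustively, so that it knows exactly which instances are open.

### 4.1 *Configurations*

A *labelled clause* has the form $\ell\leftarrow D$, where $\ell$ is a possibly non-ground label and $D$ is a complex. In the snapshot for time $i$, two steps derive new labelled clauses.

- **Unfold.** Resolve a composite atom of $D$ with a renamed clause of $\mathbf L$, applying the most general unifier to the whole clause.
- **Evaluate.** Choose a condition $c$ of $D$ and a ground substitution $\theta$ for exactly its free variables, such that $c\theta$ has timestamp $i$ and is true in the snapshot. Delete $c$ and apply $\theta$ to the whole clause.

Let $cl_i(\Gamma)$ be the least superset of $\Gamma$ closed under these steps. A set of labelled clauses *establishes* $\rho$ if one of them has a ground instance $\rho\leftarrow D$ in which $D$ consists only of constraints in $\mathbf{Aux}$.

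***Definition.*** A *configuration* is a tuple $K=(i,S,ev,R,G)$, where $R$ and $G$ are sets of labelled clauses. To *process* it, use the snapshot $W(i,S,ev)$ as follows.

1. Replace $R$ by $cl_i(R)$.
2. For every $\rho$ established by $R$ and every disjunct $D$ of $\rho$, add $\rho\leftarrow D$ to $G$.
3. Replace $G$ by $cl_i(G)$.

The initial configuration $K_0$ results from processing $(0,S_0,\emptyset,R,\emptyset)$, where $R$ contains $r(X)\leftarrow\mathit{antecedent}$ for each rule $r$. The configuration $\mathit{next}(K,ev')$ results from processing $(i+1,\mathit{succ}(S,ev'),ev',R,G)$. It is defined if and only if this transition satisfies $C_{pre}$.

The set $\mathit{open}(K)$ contains the instances established by $R$ but not by $G$. An action $a(i+1)$ is a *candidate* in $K$ if some clause of $G$ has a ground instance in whose body $a(i+1)$ is bare, all constraints are in $\mathbf{Aux}$, and all other conjuncts have times greater than $i$.

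This specification is abstract and omits optimizations such as discarding expired clauses. The sets $R$ and $G$ are finite, up to renaming, if $\mathbf R$ and $\mathbf L$ are finite, $\mathbf L$ is not recursive, each evaluation has finitely many answers, and finitely many instances are triggered at a time. In general they can be infinite, and we make no claim of computability.

### 4.2 *The cycle*

At time $i$, the OS holds the real configuration $K_i$ and finitely many *trials*. A trial belongs to an action and is a finite set of simulated configurations, called *shadows*. Initially there are no trials. Below, undefined values of *next* are left out of sets.

***Definition. The OS Cycle.*** The $i$-th cycle has four steps.

**Step 1. Choose actions.** Choose a finite set $acts_{i+1}$ such that $K_{i+1}=\mathit{next}(K_i,ext_{i+1}\cup acts_{i+1})$ is defined. Declare some of these actions *anticipatory*. The others must be candidates in $K_i$.

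**Step 2. Advance trials.** Replace each trial $H$ by
$$\{\mathit{next}(K,ext_{i+1}\cup B)\mid K\in H,\ B\subseteq acts_{i+1}\}.$$

**Step 3. Start trials.** For each anticipatory action $a(i+1)$, start the trial
$$\{\mathit{next}(K_i,ext_{i+1}\cup B)\mid B\subseteq acts_{i+1}-\{a\}\}.$$

**Step 4. Prune trials.** Delete every shadow $K$ with $\mathit{open}(K)\not\subseteq\mathit{open}(K_{i+1})$. Every empty trial is *discharged* and removed.

A *run* is an infinite sequence of cycles. It *generates* the interpretation given by its sets of actions. It *solves its goals* if no instance belongs to $\mathit{open}(K_i)$ for all sufficiently large $i$. It is *successful* if it solves its goals and discharges every trial.

In Figure 1, let *insure(1)* and *dock(2)* be anticipatory. The first trial starts with one uninsured shadow, which splits at time 2 according to whether it docks. The second starts with a shadow that is insured but at sea. The storm opens an instance in all three shadows and none in the real configuration, so both trials are discharged. A trial for *sing(4)* would never be discharged.

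The trials can be *pooled* into two sets, *Old* and *New*, both advanced and pruned as above. New trials join *New*. Whenever *Old* is empty at the end of a cycle, the contents of *New* are moved to it. Each set is the union of finitely many trials, because steps 2 and 4 treat shadows individually. If all trials are discharged, *Old* therefore becomes empty infinitely often. A trial that is never discharged prevents this, since it enters *Old* at the next move and stays there. So pooling preserves the test for success.

### 4.3 *The ranked cycle*

To certify minimality, the OS must show that every omission leaves some goal open forever. This need not be visible at any finite time. In the *ranked OS*, each shadow therefore carries a pair $(\rho,\beta)$. The instance $\rho$ is a prediction of the goal that will fail, and the countable ordinal $\beta$ limits revisions of the prediction.

***Definition. The Ranked Cycle.*** The ranked OS keeps $K_i$ and one list of shadows, initially empty.

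**Step 1.** Choose any finite $acts_{i+1}$ such that $K_{i+1}=\mathit{next}(K_i,ext_{i+1}\cup acts_{i+1})$ is defined.

**Step 2.** Replace each shadow $K$, with pair $(\rho,\beta)$, by its defined successors $\mathit{next}(K,ext_{i+1}\cup B)$ for $B\subseteq acts_{i+1}$. Give each successor either a pair with a smaller ordinal or, provided $\rho\in\mathit{open}(K)$, the same pair. If some successor cannot be given a pair, the cycle cannot be completed.

**Step 3.** For each proper subset $B$ of $acts_{i+1}$, add the shadow $\mathit{next}(K_i,ext_{i+1}\cup B)$, if defined, with any pair.

An infinite run of the ranked OS is *successful* if it solves its goals.

## 5 Relationships between the Two Semantics

### 5.1 *Soundness and completeness*

The next three theorems hold for every framework of Section 2, initial state and sequence of external events.

***Theorem 2.*** **Soundness.** Suppose that a run of the OS generates $I$. Then every action that is not anticipatory is supported in $I$, and every action whose trial is discharged is needed in $I$. If the run solves its goals, then $I$ is a model.

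***Theorem 3.*** **Completeness.** Let $I$ be an interpretation, and let $A$ be a set of its actions that includes all the unsupported ones. Then some run generates $I$ with $A$ as its set of anticipatory actions. This run discharges the trial of every needed action in $A$. If $I$ is a model, the run solves its goals.

**Proof Sketch:** A lifting argument shows that configurations compute the open instances and supported actions correctly. The surviving shadows in the trial of an action come from a finitely branching tree. The infinite branches of this tree are the omissions $J\preceq I$ of the action. By König's lemma, the trial ends exactly when there is no such omission.

***Corollary.***

1. The runs without anticipatory actions generate all and only the reactive interpretations. The successful ones generate all and only the reactive models.
2. The successful runs generate all and only the justified models.
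3. The successful runs in which every action is anticipatory generate all and only the economical models.
4. For every model $I$, some successful run generates an economical model $J\preceq I$. If $I$ is minimal, then $J=I$.

Parts 1 to 3 follow by taking $A$ to be empty, the set of unsupported actions, and the set of all actions, respectively. Parts 3 and 4 also use Theorem 1. Part 1 extends the theorem of Kowalski and Sadri to LPS, and its proof does not use the finiteness of action sets. Part 4 removes the incompleteness shown in Figure 1.

***Theorem 4.*** **The ranked OS generates all and only the minimal models.** An interpretation is generated by a successful run of the ranked OS if and only if it is a minimal model. If the framework has deadlines, this remains true when all ordinals must be natural numbers.

**Proof Sketch:** Along any omission the prediction eventually stabilizes, so the omission is not a model. Conversely, let the predictions cycle through all instances. If $I$ is minimal, no omission forces infinitely many revisions. The revisions therefore form a well-founded relation, whose rank function supplies the ordinals.

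### 5.2 *Limits on other operational semantics*

We now ask whether a different OS could dispense with ordinals or with the memory used by shadows. Fix a framework and an initial state, and let the external events vary over sequences of finite sets. Let $\Sigma$ be the countable set of pairs $(ext,acts)$ of finite sets of external events and actions. An interpretation, together with its external events, is then a word in $\Sigma^\omega$.

***Definition.*** A *machine* has a countable set $Q$ of memory states, a set of initial memory states, a transition relation contained in $Q\times\Sigma\times Q$, and countably many sets $F_j\subseteq Q$. It *generates* a word if some run on that word visits every $F_j$ infinitely often.

Machines need not be computable. The OS of Section 4.2 is a machine. It has only countably many finite executions, and success is expressed by the sets "$\rho$ is not open" and "there is no trial for $a(t)$". Likewise, the ranked OS is a machine if its ordinals are confined below a fixed countable ordinal.

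***Theorem 5.*** **The ordinals cannot be avoided.**

1. There is a KELPS framework with one rule, no fluents and an infinite data sort, such that every sequence of external events has exactly one minimal model, but no machine generates all and only the minimal models.
2. For any framework, if a machine generates only minimal models, then there is a countable ordinal $\alpha$ such that successful runs of the ranked OS generate all these models using ordinals below $\alpha$.

**Proof Sketch:** A single rule makes minimality express well-foundedness of a tree. This is not an analytic property, whereas machines generate analytic sets. Part 2 follows from the boundedness theorem for analytic well-founded relations.

Thus every machine that is sound for minimality is subsumed by the ranked OS with some countable bound. For the framework in part 1, no countable bound is enough.

***Theorem 6.*** **Exponential memory cannot be avoided.** For each $n\ge1$, there is a KELPS framework with one rule and $n$ ground fluents, whose economical and minimal models coincide, such that:

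1. every machine that generates exactly these models has at least $2^{2^n-1}$ memory states reachable at time $2^n-1$;
2. in its successful runs, the OS with pooled trials generates exactly these models and uses at most $2^{O(2^n)}$ memory states at any given time.

**Proof Sketch:** The agent refuses a series of offers, each a subset of $n$ items. A refusal is needed exactly when that subset is later banned. Different collections of refused offers must therefore lead to different memory states.

A single current state has only $n$ bits in these frameworks. So the KELPS principle of storing one state cannot in general be retained by a machine that generates exactly the economical models.

## 6 Related Work

### 6.1 *KELPS and LPS*

The language, the partial evaluation of antecedents and goals, and the notion of support are due to Kowalski and Sadri (2015, 2016). They also proved soundness for LPS. The extension of their characterization to LPS combines their argument with the standard lifting technique for resolution (Lloyd 1987). The main additions here are economical models, trials, and Theorems 4 to 6.

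### 6.2 *Abduction and Reactive Answer Set Programming*

Minimality is a standard preference in abductive logic programming (Kakas et al. 1998). Kowalski and Sadri (2016) point out that abductive proof procedures can produce preventative and proactive models by reasoning explicitly with the event calculus.

Broda et al. (2021) map KELPS with a finite horizon into answer set programming, and prove that answer sets correspond to reactive models. They also illustrate proactive, preemptive and prospective behaviour, and propose a hybrid architecture. Their work offers practical search and preferences, which ours does not. Our results give exact characterizations of non-reactive models over infinite time, for LPS as well as KELPS.

### 6.3 *Minimal Models in Temporal Logic*

Cabalar and Demri (2011) compute temporal equilibrium models by complementing Büchi automata. Bozzelli and Pearce (2015) show that the existence of a minimal model of a propositional linear temporal formula is EXPSPACE-complete. The lack of minimal models in Figure 2 is a familiar phenomenon in that literature, and Theorem 6 is in the spirit of its exponential costs. In the propositional setting, finite automata recognize the minimal models. Theorem 5 shows that with an infinite data sort even countable automata may not.

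### 6.4 *Fair Termination and Automata*

Pairing an ordinal with a prediction adapts the method of helpful directions for fair termination (Lehmann et al. 1981; Grumberg et al. 1985) and the progress measures of Klarlund (1991). The need for large ordinals in related termination problems is classical (Apt and Plotkin 1986; Harel 1986). Pooling is the breakpoint construction of Miyano and Hayashi (1984). The lower bound in Theorem 6 uses the fooling-set method (Birget 1992).

### 6.5 *Enforcement and Counterfactuals*

Hublet et al. (2024) give a sound online algorithm for proactively enforcing a fragment of metric first-order temporal logic. They address how to choose actions, whereas we characterize the models that result from all permitted choices. Our test for needed actions is counterfactual in form. Finkbeiner and Siber (2023) study counterfactuals over temporal logics in general.

## 7 Conclusions and Future Work

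The correspondence between the operational and model-theoretic semantics of KELPS extends to LPS, as formulated here, and to a class of models rich enough to solve every solvable task. In an economical model, the need for each action is confirmed after finitely many cycles. Exact minimality can require arbitrarily large countable ordinals.

Two problems remain. One is to guide the choice of anticipatory actions, for example by abduction. The other is to treat precautions against events that might have occurred but did not. Such actions are not needed in our sense, and justifying them would require comparing strategies rather than single models.

# Appendix

A *history* is a finite sequence $u=(B_1,\dots,B_n)$ of finite sets of actions that satisfies $C_{pre}$ at its $n$ transitions. It determines the snapshots up to time $|u|=n$. Hence it determines the set $\mathit{open}(u)$ of instances open at $n$, and which actions with timestamp $n+1$ are supported. Let $K(u)$ be the configuration reached from $K_0$ by applying *next* along $u$.

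A *subhistory* of an interpretation $I$ is a history with $B_i\subseteq acts_i(I)$ for all $i\le n$. The subhistories form a finitely branching tree. Its infinite branches, called simply *branches*, are the interpretations $J\le I$.

A subhistory *keeps up* if each of its prefixes $v$, including itself, satisfies $\mathit{open}(v)\subseteq\mathit{open}_{|v|}(I)$. These subhistories form a subtree, whose branches are the interpretations $J\preceq I$.

In a framework with deadlines, a history $u$ is *overdue* if some $\rho\in\mathit{open}(u)$ has $d(\rho)\le|u|$. Such an instance is open in every extension of $u$, because the truth of all its complete plans is already determined. Conversely, an instance that stays open forever eventually passes its deadline. So the subhistories that are not overdue form a subtree, whose branches are the models $J\le I$.

***Lemma 1.*** If a prefix-closed set of subhistories of $I$ has a branch, then it has a branch $J$ such that no other branch $J'$ satisfies $J'\le J$.

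***Proof.*** Choose $B_1,B_2,\dots$ in turn. Take $B_n$ minimal under inclusion among the sets for which $(B_1,\dots,B_n)$ lies on a branch. At each stage the family of such sets is finite and non-empty. The resulting sequence $J$ is a branch, since all its prefixes are in the set. If $J'\le J$ were another branch, the first time at which they differ would contradict the minimality of the choice made at that time. ∎

***Proof of Theorem 1.***

(1) If an action of $I$ is not needed, it has an omission $J\preceq I$, and $J\ne I$. Conversely, suppose $J\preceq I$ and $J\ne I$. Let $t$ be the first time at which they differ, and take $a\in acts_t(I)-acts_t(J)$. Then $J$ is an omission of $a(t)$, so $a(t)$ is not needed.

(2) Apply Lemma 1 to the subhistories that keep up, which have $I$ as a branch. The resulting $J$ satisfies $J\preceq I$, so it is a model. If $J'\preceq J$, then $J'\preceq I$ and $J'\le J$, so $J'=J$.

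(3) Apply Lemma 1 to the subhistories that are not overdue. ∎

The proofs of Theorems 2 and 3 use Lemma 3, which rests on Lemma 2.

***Lemma 2.*** Fix a history of length $i$, a time $k\le i$ and a set $\Gamma$ of labelled clauses. Let $\Gamma'$ result from applying $cl_k,\dots,cl_i$ to $\Gamma$ in turn, using the snapshots of the history. The following are equivalent.

(a) $\rho\leftarrow D$ is a ground instance of a clause in $\Gamma'$.

(b) There are a ground instance $\rho\leftarrow E$ of a clause in $\Gamma$ and an unfolding $P$ of $E$, such that $D$ results from $P$ by deleting some true conditions with timestamps in $[k,i]$.

***Proof.*** Assume (a), and use induction on the number of steps that derive the clause. With no steps, take $E=P=D$.

Suppose the last step evaluates $c$ with substitution $\theta$. Then $\rho\leftarrow c\theta\wedge D$ is a ground instance of the parent clause, and $c\theta$ is true with timestamp in $[k,i]$. Apply the induction hypothesis to this instance, and delete $c\theta$ as well.

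Suppose the last step resolves $\ell\leftarrow h\wedge D'$ with $h'\leftarrow\mathit{body}$ by a unifier $\theta$. Then $\rho\leftarrow D$ is $(\ell\leftarrow\mathit{body}\wedge D')\theta\gamma$ for some $\gamma$, which we extend to ground $h\theta$. Apply the induction hypothesis to $(\ell\leftarrow h\wedge D')\theta\gamma$. The resulting unfolding contains $h\theta\gamma$. Replacing that atom by $\mathit{body}\,\theta\gamma$ gives the required $P$.

Now assume (b). Pass from $\rho\leftarrow E$ to $\rho\leftarrow D$ by first making the replacements that produce $P$, and then making the deletions in order of timestamp. We show that each ground clause in this sequence is an instance of a derived clause. This holds for the first. Suppose that the current one is $g\gamma$, where $g$ has been derived.

If the next operation replaces $h\gamma$ using an instance of a clause $h'\leftarrow\mathit{body}$, renamed apart from $g$, then $h$ and $h'$ unify. The next ground clause is an instance of the resolvent, which is obtained within $cl_k$.

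If the next operation deletes $c\gamma$ with timestamp $j$, let $\theta$ be the restriction of $\gamma$ to the free variables of $c$. Evaluation with $\theta$ is available within $cl_j$, and the next ground clause is an instance of its result.

Clauses are never removed, so (a) follows. ∎

***Lemma 3.*** Let $u$ be a history of length $i$. Then $\mathit{open}(K(u))=\mathit{open}(u)$, and an action $a(i+1)$ is a candidate in $K(u)$ if and only if it is supported.

***Proof.*** Write $K(u)=(i,S,ev,R,G)$. By Lemma 2 with $k=0$, the set $R$ establishes $\rho$ exactly when the antecedent of $\rho$ is true by time $i$. The same holds for every prefix of $u$. So goal clauses labelled $\rho$ are first added at the time $k$ when $\rho$ is triggered. Their labels are ground and never change. Hence the clauses labelled $\rho$ in $G$ result from applying $cl_k,\dots,cl_i$ to the clauses for the disjuncts of $\rho$.

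By Lemma 2, $G$ establishes $\rho$ exactly when $\rho$ is triggered at some $k\le i$ and has a complete plan whose conditions are true with timestamps in $[k,i]$. The lower bound $k$ is redundant. This is clear if $k=0$. If $k>0$, an unfolding that makes the antecedent true by time $k$ contains the timestamp $k$, because $k$ is least. By Section 2.2, no complete plan has an earlier timestamp. This proves the first claim.

Suppose that $a(i+1)$ is a candidate by virtue of $\rho\leftarrow D$. Then $\rho$ is triggered at some $k\le i$, and Lemma 2 gives an unfolding $P$ of one of its disjuncts. It has the same constraints as $D$, so it is a plan, and $a(i+1)$ is bare in it. Its conjuncts with times at most $i$ are exactly the deleted conditions, which are true and have timestamps at least $k$. So $a(i+1)$ is supported.

Conversely, suppose that $\rho$ and $P$ support $a(i+1)$. Delete from $P$ all conjuncts with times at most $i$, obtaining $D$. By Lemma 2, $\rho\leftarrow D$ is a ground instance of a clause in $G$. It makes $a(i+1)$ a candidate. ∎

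***Proof of Theorems 2 and 3.*** Every run generates an interpretation, because step 1 enforces $C_{pre}$. Steps 2 to 4 involve no choices and can always be carried out. So, by Lemma 3, a run generates a given interpretation $I$ with anticipatory set $A$ if and only if every action outside $A$ is supported.

Consider such a run. Lemma 3 gives $\mathit{open}(K_i)=\mathit{open}_i(I)$ for all $i$. So the run solves its goals if and only if $I$ is a model.

Let $a(t)\in A$. Let $\mathcal T$ be the set of subhistories $(B_1,\dots,B_n)$ that keep up, agree with $I$ before time $t$, and have $a\notin B_t$ if $n\ge t$. This is a finitely branching tree, whose branches are the omissions $J\preceq I$ of $a(t)$. Regard a discharged trial as empty. We claim that, at each time $n\ge t$, the trial of $a(t)$ after step 4 is
$$\{K(u)\mid u\in\mathcal T,\ |u|=n\}.$$

For $n=t$, step 3 produces the configurations of all subhistories of length $t$ that agree with $I$ before $t$ and omit $a(t)$. For $n>t$, the induction hypothesis shows that step 2 produces the configurations of all subhistories that extend a member of $\mathcal T$ of length $n-1$ by one step. In both cases, Lemma 3 shows that step 4 retains exactly the configurations of those that keep up. This proves the claim.

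Thus the trial is discharged exactly when some level of $\mathcal T$ is empty. By König's lemma, this holds exactly when $\mathcal T$ has no branch, that is, when $a(t)$ is needed. ∎

***Proof of Theorem 4.*** Call a subhistory of $I$ *deviant* if it is not a prefix of $I$. By induction on $n$, the shadows at time $n$ in a ranked run with the actions of $I$ are the configurations $K(u)$, one for each deviant $u$ of length $n$. We use Lemma 3 to identify their open instances.

*Soundness.* A successful run generates a model $I$. Let $J\le I$ with $J\ne I$. The deviant prefixes of $J$ give an infinite chain of shadows, whose ordinals never increase and so are eventually constant. From then on, the pair $(\rho,\beta)$ is inherited at every step, which requires $\rho$ to be open. So $J$ is not a model, and $I$ is minimal.

*Completeness.* Let $I$ be a minimal model. Fix a list $\rho_0,\rho_1,\dots$ in which every instance occurs infinitely often. Define a pointer $p$ on histories. It is $0$ on the empty history, and for a child $v$ of $u$,
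$$p(v)=\begin{cases}p(u)&\text{if }\rho_{p(u)}\in\mathit{open}(u),\\ p(u)+1&\text{otherwise.}\end{cases}$$
If an instance stays open along a branch from some point on, the pointer cannot pass its next occurrence in the list. So a branch on which $p$ is unbounded is a model.

For deviant subhistories, write $v\lhd_I u$ if $v$ extends $u$ and $p(v)>p(u)$. An infinite descending chain would define a model $J\le I$ other than $I$. So $\lhd_I$ is well-founded. Its rank function
$$\beta(u)=\sup\{\beta(v)+1\mid v\lhd_I u\}$$
has countable values, since there are countably many subhistories.

Give $u$ the pair $(\rho_{p(u)},\beta(u))$, and let $v$ be a child of a deviant $u$. Since $w\lhd_I v$ implies $w\lhd_I u$, we have $\beta(v)\le\beta(u)$. If equality holds, then $v\lhd_I u$ fails, so $p(v)=p(u)$. In that case the pairs are equal and $\rho_{p(u)}\in\mathit{open}(u)$. Thus step 2 is always satisfied. The run solves its goals because $I$ is a model.

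*Deadlines.* Let $I$ be a minimal model and $u$ deviant. No branch through $u$ is a model. By König's lemma, only finitely many subhistories that equal or extend $u$ are not overdue. Let $\beta(u)$ be their number.

If $u$ is overdue, its prediction is the first instance in the list that makes its shortest overdue prefix overdue. Otherwise its prediction is arbitrary. If $u$ is not overdue, every child has a smaller number. If $u$ is overdue, every child has the same pair $(\rho,0)$, and $\rho\in\mathit{open}(u)$. So step 2 is again satisfied. ∎

The next proof uses the closure of analytic sets under continuous images, continuous preimages and intersections, together with two results from Kechris (1995).

- The set of ill-founded trees on $\mathbb N$ is complete analytic (Section 27.A). Consequently the set of well-founded trees is not analytic.
- An analytic well-founded relation on a standard Borel space has countable rank (Theorem 31.1).

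Countable sets carry the discrete topology, and sequence spaces carry the product topology.

***Proof of Theorem 5.*** The pairs consisting of a word and an accepting run form a Borel subset of $\Sigma^\omega\times Q^\omega$. So every machine generates an analytic set.

(1) Take an external event *move*, an action *object*, an empty causal theory and the rule
$$\mathit{move}(X,Y,T)\wedge\neg\mathit{object}(T)\to\exists Z,U\,[\mathit{move}(Y,Z,U)\wedge\neg\mathit{object}(U)\wedge T<U].$$
Identify the countably many data constants with the finite sequences of natural numbers.

Given the external events, an interpretation is determined by the set $N$ of positive times at which the agent does not object. It is a model exactly when, for each $t\in N$ and $\mathit{move}(x,y)\in ext_t$, there are $t'\in N$ and $z$ with $t'>t$ and $\mathit{move}(y,z)\in ext_{t'}$. The empty set has this property, and the property is preserved by unions. So there is a largest such $N$, and hence exactly one minimal model.

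Fix a list $e_1,e_2,\dots$ of all pairs $(x,y)$ in which $y$ extends $x$ by one number, with each pair listed infinitely often. For a tree $\tau$ on $\mathbb N$, define a word $I_\tau$. If $e_i=(x,y)$ and $y\in\tau$, its $i$-th letter is $(\{\mathit{move}(x,y)\},\{\mathit{object}\})$. Otherwise the letter is $(\emptyset,\emptyset)$. No instance is triggered, so $I_\tau$ is a model. The map $\tau\mapsto I_\tau$ is continuous.

If a model $J\le I_\tau$ omits an objection, repeated use of the rule gives moves $(x_0,x_1),(x_1,x_2),\dots$. These form an infinite path in $\tau$. Conversely, given such a path, choose increasing times $t_k$ with $e_{t_k}=(x_k,x_{k+1})$. Omitting the objections at these times gives a smaller model. So $I_\tau$ is minimal exactly when $\tau$ is well-founded.

If a machine generated exactly the minimal models, the well-founded trees would be a continuous preimage of an analytic set. This is impossible.

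(2) Let $\mathcal M$ be the set generated by the machine. Let $\mathcal U$ be the countable set of finite sequences of finite action sets. On $\Sigma^\omega\times\mathcal U$, put
$$(I,v)\lhd(I',u)\quad\text{if and only if}\quad I=I'\in\mathcal M\text{ and }v\lhd_I u,$$
using the same list of instances for all $I$. The truth of $v\lhd_I u$ depends only on $u$, $v$ and the first $|v|$ letters of $I$. Since $\mathcal M$ is analytic, so is $\lhd$.

Every $I\in\mathcal M$ is minimal, so $\lhd$ is well-founded. Its ranks therefore lie below a countable ordinal $\alpha$. The rank of $(I,u)$ is the ordinal $\beta(u)$ used for $I$ in the completeness proof of Theorem 4. ∎

***Proof of Theorem 6.*** There are $n$ data constants, fluents $\mathit{has}(x)$, external events $\mathit{offer}(x)$ and $\mathit{ban}(x)$, and one action *refuse*. The initial state is empty, and there are no preconditions.

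A set of events that contains an offer and does not contain *refuse* terminates all fluents and initiates $\mathit{has}(x)$ for each offered $x$. So it replaces the state by the offered set. Other sets of events have no effect. The only rule has a single condition as its antecedent:
$$\big[(\exists X\,\mathit{ban}(X,T))\wedge\forall X\,(\mathit{ban}(X,T)\leftrightarrow\mathit{has}(X,T))\big]\to\mathit{false}.$$

A triggered instance stays open forever, so models have no open instances. Hence $\le$ and $\preceq$ agree on models, and the economical models are the minimal ones. No action is supported, so these are also the justified models.

(1) Let $m=2^n-1$, and list the non-empty sets of constants as $w_1,\dots,w_m$. For $\Phi\subseteq\{1,\dots,m\}$, define two words.

- The word $u_\Phi$ has length $m$. At each position $i\in\Phi$, the members of $w_i$ are offered and the agent refuses.
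- The word $v_\Phi$ is infinite. At each position $i\in\Phi$, the members of $w_i$ are banned and the agent does nothing.

All other letters are $(\emptyset,\emptyset)$.

Every concatenation $u_\Phi v_\Psi$ is a model, since its state stays empty. Omit a non-empty set of refusals, and let $j\in\Phi$ be the time of the last one omitted. From time $j$ onwards the state is $w_j$. So the result is a model exactly when $j\notin\Psi$. Hence $u_\Phi v_\Psi$ is minimal exactly when $\Phi\subseteq\Psi$.

For each $\Phi$, choose an accepting run of the machine on $u_\Phi v_\Phi$, and let $q_\Phi$ be its memory state at time $m$. If $q_\Phi=q_\Psi$, exchanging the tails of the two runs gives accepting runs on $u_\Phi v_\Psi$ and $u_\Psi v_\Phi$. Then $\Phi=\Psi$. So the $2^m$ memory states $q_\Phi$ are distinct.

(2) By the Corollary, the successful runs generate exactly the required models. In such a run, no instance is triggered in the real configuration or in a shadow that survives step 4. In all these configurations, $R$ is therefore the initial set and $G$ is empty.

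Given the time and the current external events, such a configuration is determined by its state and by whether *refuse* has just occurred. This gives at most $2^{n+1}$ possibilities. With pooling, the memory consists of the clock, the current external events, one such configuration, two sets of them, and a bit recording whether *Old* has just become empty. Apart from the clock, this takes $O(2^n)$ bits. ∎
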